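# Sampling Null Models for Sequential Patterns: A Complexity Trichotomy, and an Exponential Gap between Exact Samplers and Local Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which null models for significant sequential pattern mining can be sampled efficiently. We consider the models that preserve the transaction lengths, the itemset multi-supports, and the exact supports of all patterns whose shape lies in a finite hereditary family. Assuming NP ≠ RP, they fall into three classes. With no shape, sampling takes linear time. With shapes on a single itemset, it is intractable in general, but we give a polynomial-time exact sampler for transactions of bounded length. With any other shape, it is intractable even for bounded length. We then show, unconditionally, that the model preserving supports and multi-supports has a first-order phase transition already with transactions of length six. On these datasets every local Markov chain with uniform stationary distribution needs exponential time, while our sampler takes linear time per sample after polynomial preprocessing. The samplers treat a dataset as a list of transactions. The lower bounds hold for lists and for bags.

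**Keywords** Hypothesis Testing, Significant Pattern Mining, Exact Sampling, Mixing Time

*Supercooling: the persistence of a liquid below its freezing point.*

## 1 Introduction

A sequential pattern is statistically significant when its support is larger than what is already known about the data can explain. This knowledge is expressed by a *null model*: the uniform distribution over the datasets that share some statistics with the observed one. Each added statistic removes a class of uninteresting explanations. In text and click streams, for example, an itemset that appears in a transaction tends to appear in it again. A model that preserves both the number of occurrences of each itemset (its *multi-support*) and the number of transactions containing it (its *support*) accounts for this burstiness.

The p-values of the patterns are usually estimated from random datasets, so a null model needs a sampler. Jenkins et al. (2022) give a mining framework, SPEck, that accepts any sampler, and they study three models. Model #1 preserves transaction lengths and multi-supports, and they sample it exactly in linear time. Model #2 also preserves item-lengths. Model #3 instead also preserves supports. For the last one they propose a swap chain, and conjecture that it mixes in almost linear time.

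Their work raises two questions. *How much can a null model preserve and still be sampled efficiently? And is exact sampling merely faster than running a Markov chain, or can it succeed where such chains fail?*

**Contributions** We answer the first question for a hierarchy of models that starts with #1 and #3, and the second for model #3.

- We prove a trichotomy for the models that preserve lengths, multi-supports, and the exact supports of all patterns with shapes from a finite hereditary family (Thm. 1). The complexity depends only on whether the shapes involve zero, one, or more distinct itemsets. In particular, model #3 cannot be sampled even approximately in polynomial time unless NP = RP, but its list version has a polynomial-time exact sampler for bounded transaction length.
- We show that the hardness of model #3 comes from combining its two statistics. Lists with fixed lengths and supports can always be sampled exactly in expected polynomial time (Thm. 2).
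- We show that model #2 is also hard, and that avoiding sampling does not help. Under models #2 and #3, unless NP = RP, no polynomial-time method both controls the Family-Wise Error Rate (FWER) and has non-trivial power on all datasets that contain an extremely significant pattern (Thm. 3).
- Our main result (Thm. 4) is that model #3 has a phase transition with transactions of length *six*. On the datasets that we construct, every Markov chain with uniform stationary distribution that rewrites at most a small constant fraction of the transactions per step needs exponential time. If the chain is reversible, it assigns an average p-value of about 1/2 or more to a pattern whose true p-value is exponentially small. Our exact sampler handles the same datasets in polynomial time.

These results also show that the samplers proposed for models #2 and #3 are not correct in general (Sect. 3.2).

## 2 Related Work

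Model #1 is due to Tonon and Vandin (2019), and models #2 and #3 to Jenkins et al. (2022). Abuissa et al. (2023) study the difference between datasets as lists and as bags, and Preti et al. (2024a) preserve a joint degree matrix. We know of no earlier hardness result for models #2 and #3, nor of a correct sampler for model #3 with repeated itemsets.

Without repeated itemsets, the list version of model #3 amounts to sampling binary matrices with fixed margins. Fu et al. (2026) prove that the swap chain for this problem mixes rapidly for all margins. Theorem 4 shows that their result has no analogue once itemsets repeat. Göbel et al. (2024) make the perfect matching sampler of Jerrum et al. (2004) exact, and we use their result in Thm. 2. Our sampler for short transactions adapts the dynamic program of Miller and Harrison (2013), which groups rows by their residual sums.

Hanhijärvi et al. (2009) prove that sampling binary datasets that preserve an input family of itemset frequencies is hard, even when one such dataset is given. We borrow their idea of hiding a search for a second solution. Their reduction constrains *pairs* of items, whereas model #3 constrains each itemset separately. Our number encoding follows the reductions to partition problems by Garey and Johnson (1979). The last case of Thm. 1 is closest to known work: it is a sampling version of the hardness of three-way tables (Irving and Jerrum 1994; De Loera and Onn 2006).

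Preti et al. (2024b) show that moves of bounded size do not connect the bipartite graphs with fixed degrees and number of butterflies. Windisch (2016) shows that walks with a fixed Markov basis mix slowly relative to the logarithm of the size of the state space. Our obstruction is different: bounded moves connect the state space, and the mixing time is exponential in the size of the dataset itself. Bottlenecks caused by coexisting phases are well known for the Potts model (Gore and Jerrum 1999) and for exponential random graphs (Bhamidi et al. 2011). We use the same bottleneck argument. What is new is the existence of two phases in this null model.

## 3 Preliminaries

An *itemset* is a non-empty finite set of items. A *transaction* $t$ is a list of itemsets. Its *length* $|t|$ is its number of entries, and its *item-length* $\|t\|$ is the sum of their sizes. A *dataset* $\mathcal D$ is a list of $N$ transactions. We write
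$$m\doteq\sum_t|t|,\qquad L\doteq\max_t|t|,\qquad \|\mathcal D\|\doteq\sum_t\|t\|.$$

The *multi-support* $\rho_{\mathcal D}(A)$ of an itemset $A$ is the number of entries equal to $A$. Its *support* $\sigma_{\mathcal D}(A)$ is the number of transactions with such an entry. The support $\sigma_{\mathcal D}(S)$ of a *pattern* $S=\langle S_1,\dots,S_k\rangle$ is the number of transactions in which some $k$ entries, in order, contain $S_1,\dots,S_k$.

### 3.1 Null Models and Significant Patterns

A null model maps the observed dataset $\mathcal D$ to a *null set* $\mathcal Z\ni\mathcal D$, with the uniform distribution $\pi$. The *p-value* of $S$ is
$$\mathrm p_{\mathcal D}(S)\doteq\pi\{\mathcal D':\sigma_{\mathcal D'}(S)\ge\sigma_{\mathcal D}(S)\}.$$

Model #1 preserves the length of each transaction and the multi-support of each itemset. Model #2 adds the item-length of each transaction. Model #3 adds to #1 the support of each itemset.

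These definitions follow the *list convention*. In the *bag convention*, datasets that differ only in the order of their transactions are identified, and $\pi$ is uniform over the resulting bags. Jenkins et al. (2022) use lists for models #1 and #2, and define model #3 for bags, with lists as a variant.

We now place models #1 and #3 in a hierarchy. A *shape* is a non-empty word over variables, such as $x$, $xx$, or $xyx$, considered up to renaming. An *instance* of a shape replaces distinct variables with distinct itemsets. Its *exact support* is the number of transactions from which it can be obtained by deleting entries.

A family $W$ of shapes is *hereditary* if it contains every shape obtained by deleting letters from one of its members. Its *order* is the largest number of distinct variables in a member, or zero if $W=\emptyset$. The model $\Pi_W$ preserves the lengths, the multi-supports, and the exact supports of all instances of all shapes in $W$.

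Thus $\Pi_\emptyset$ is model #1 and $\Pi_{\{x\}}$ is model #3. Taking all shapes of length at most $k$ gives a model for testing whether longer patterns are explained by those of length at most $k$.

### 3.2 Samplers and Local Markov Chains

An *Exact Uniform Sampler (EUS)* takes $\mathcal D$ and outputs a dataset distributed as $\pi$. We call a model *hard* on a class of datasets if, unless NP = RP, there is no constant $\varepsilon<1$ and polynomial-time randomized algorithm whose output is within total variation distance $\varepsilon$ of $\pi$ for every $\mathcal D$ in the class. By truncation, hardness also excludes an EUS with expected polynomial time.

A Markov chain on $\mathcal Z$ is *$k$-local* if $\pi$ is stationary for it and each step replaces at most $k$ transactions. It may otherwise be arbitrary.

**The existing samplers** The sampler of Jenkins et al. (2022) for model #2 preserves the multiset of itemset sizes in each transaction. From two transactions with sizes $(1,3)$ and $(2,2,4)$, it never produces $(2,2)$ and $(1,3,4)$, although this dataset is in the null set.

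Their chain for model #3 cannot move from $\{\langle A,A\rangle,\langle B,C,E\rangle\}$ to $\{\langle B,C\rangle,\langle A,A,E\rangle\}$, because moving one copy of $A$ changes its support.

Hence their Corollary 2, their Lemmas 4 and 5, and the conjecture in their footnote 6 fail. Their results on model #1 are not affected. The rest of this paper shows that these failures have no simple repair.

## 4 Sampling Datasets from the Null Models

**Theorem 1** *Let $W$ be a finite hereditary family of order $r$.*

1. *If $r=0$, the list version of $\Pi_W$ has an EUS with expected time $O(m)$.*
2. *If $r=1$, then $\Pi_W$ is hard under both conventions. Its list version has an EUS with preprocessing time $m^{O(L)}$ and, for fixed $L$, expected time $O(m)$ per sample.*
3. *If $r\ge2$, then $\Pi_W$ is hard under both conventions, even when all transactions have length $r+1$.*

Part 1 is the Fisher–Yates sampler of Jenkins et al. (2022). We prove the algorithmic half of part 2 in Sect. 4.1, and the hardness claims in Sect. 4.2.

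### 4.1 Exact Samplers

#### 4.1.1 Order one and short transactions

A hereditary family of order one is $\{x,xx,\dots,x^j\}$, and we may assume $j\le L$. For each itemset $A$, the model fixes $j+1$ quantities: the multi-support and, for each $i\le j$, the number of transactions with at least $i$ copies of $A$.

We start from empty transactions of the right lengths and insert the itemsets one at a time. For itemset $A$ we go through the pairs $(f,x)$, $1\le x\le f\le L$, in lexicographic order. Let $h_f$ be the current number of transactions with $f$ free positions. At step $(f,x)$ we choose a number $y$, then $y$ of these transactions, and then $x$ free positions in each, which receive $A$. Given $y$, the number of choices is
$$\binom{h_f}{y}\binom fx^{y}. \tag{1}$$
The chosen transactions are left with fewer than $f$ free positions, so no later step for $A$ selects them. Each dataset therefore arises from exactly one sequence of choices.

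A *state* consists of the current itemset and step, the vector $(h_1,\dots,h_L)$, and the current values of the $j+1$ quantities for that itemset. The next state depends only on the current state and on $y$. After the last step for an itemset, we discard the states in which its quantities differ from those in $\mathcal D$.

There are $m^{O(L)}$ states. Going backwards with the weights (1), we compute the number of completions of each state, an integer with $O(m\log m)$ bits. To sample, we go forwards. We draw $y$ with probability proportional to (1) times the number of completions of the next state, and then draw the transactions and positions uniformly. The probabilities telescope, so the output is uniform on $\mathcal Z$.

It remains to bound the time per sample. We draw $y$ with $y+1$ Bernoulli trials, whose stopping probabilities are precomputed. A trial compares random bits with the binary expansion of its probability. We store the first $m$ bits, and compute further ones only when needed, which happens with probability $2^{-m}$. A trial thus takes expected constant time. There are at most $L^2m$ steps, and the values of $y$ sum to at most $m$. Keeping the transactions in arrays indexed by their number of free positions gives expected time $O(m)$ for fixed $L$. □

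#### 4.1.2 Fixed supports and transaction lengths

The bound on $L$ is not needed if we give up the multi-supports.

**Theorem 2** *Under the list convention, the model that preserves only the transaction lengths and the itemset supports has an EUS with expected polynomial time on all datasets.*

*Proof* We use the classic encoding in which each entry points to the previous copy of its itemset in its transaction. Build a bipartite graph. The right side has a node for each of the $m$ positions, and a node $(t,A)$ for each transaction $t$ and each itemset $A$ occurring in $\mathcal D$. The left side has:

- a node for each position, adjacent to the earlier positions of its transaction $t$ and to all nodes $(t,A)$;
- for each $A$, a group of $N-\sigma_{\mathcal D}(A)$ nodes adjacent to all nodes $(t,A)$;
- $\sum_A\sigma_{\mathcal D}(A)$ nodes adjacent to all positions.

In a perfect matching, the edges of the first kind split each transaction $t$ into chains that start at distinct nodes $(t,A)$. Write $A$ in all positions of such a chain. The second kind of node leaves exactly $\sigma_{\mathcal D}(A)$ of the nodes $(t,A)$ to be used in this way, so we obtain a dataset in the null set.

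Conversely, a dataset in the null set determines the edges of the first kind. These can be completed in
$$\Big(\sum_A\sigma_{\mathcal D}(A)\Big)!\ \prod_A\big(N-\sigma_{\mathcal D}(A)\big)!$$
ways, a number that does not depend on the dataset. Finally, perfect matchings of a bipartite graph can be sampled exactly uniformly in expected polynomial time (Göbel et al. 2024, Thm. 2). □

### 4.2 Hardness

A sampler is given one member of the null set, so our reductions need a known solution. An *exact cover* of a set family is a subfamily that partitions the ground set.

**Lemma 1** *Given a Boolean circuit $C$ of size $s$, one can build in polynomial time a family $\mathcal T$ of $O(s)$ four-element subsets of $\{1,\dots,q\}$, an exact cover $\mathcal C_0$, and a set $T^*\in\mathcal C_0$ that belongs to no other exact cover. If $C$ is unsatisfiable, $\mathcal C_0$ is the only exact cover. Otherwise there are at least $2^s$ others.*

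*Proof* Consider a circuit with inputs $(\xi,x,y)$, where $\xi$ is a bit and $y\in\{0,1\}^s$. It accepts the all-zero input and the inputs with $\xi=1$ and $C(x)=1$. Using copy gates, it has $O(s)$ gates, each incident to at most three wires. We treat the inputs as gates, and the output as a gate that requires the value 1.

Create two elements $w_0,w_1$ for each wire $w$, and $4-k\ge1$ private elements for each gate with $k$ wires. For each gate and each labeling of its wires that the gate allows, create a set. It contains the private elements of the gate, $w_\beta$ for each outgoing wire labeled $\beta$, and $w_{1-\beta}$ for each incoming wire labeled $\beta$.

An exact cover selects one labeling per gate, and the two ends of each wire must agree. Exact covers therefore correspond bijectively to accepted inputs. Let $\mathcal C_0$ be the cover for the all-zero input, and $T^*$ the set that assigns $\xi=0$. □

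To prove hardness, it suffices to build a null set whose members encode exact covers, with equally many members for each cover. We run the sampler on a dataset encoding $\mathcal C_0$, and accept if its output encodes another cover. We never accept if $C$ is unsatisfiable. Otherwise we accept with probability at least $1-\varepsilon-2^{-s}$. Hence NP = RP.

#### 4.2.1 Order one and model #2

Let $B\doteq21q^4$ and $\phi(i)\doteq B^5+\sum_{j=1}^4i^jB^j$. We create distinguishable *tokens* and *bins*.

- An element $i$ that belongs to $d_i$ sets has one *marked* token of size $B^6+\phi(i)+1$ and $d_i-1$ unmarked tokens of size $B^6+\phi(i)$.
- There are $q/4$ *fillers* of size $B^6$ and $|\mathcal T|-q/4$ fillers of size $B^6+4$.
- Each $T\in\mathcal T$ has a bin of capacity $5B^6+\sum_{i\in T}\phi(i)+4$.

A *packing* assigns all tokens to bins and fills every bin exactly.

**Lemma 2** *In every packing, bin $T$ holds a filler and one token of each $i\in T$, and these four tokens are all marked or all unmarked. The bins with marked tokens form an exact cover. Every exact cover arises from the same number of packings.*

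*Proof* Token sizes lie in $[B^6,B^6+2B^5)$ and capacities in $[5B^6,6B^6)$, so each bin holds five tokens. Adding five sizes produces no carry in base $B$.

The digit of $B^5$ shows that four of the tokens belong to elements. The digits of $B,\dots,B^4$ show that these elements have the same first four power sums as $T$. By Newton's identities, they are the elements of $T$. The units digit is either $1+1+1+1+0$ or $0+0+0+0+4$.

Each element has one marked token, so the marked bins form an exact cover. Each exact cover arises from $(q/4)!\,(|\mathcal T|-q/4)!\prod_i(d_i-1)!$ packings. □

For a model of order one, turn each bin into a transaction whose length is the capacity. Turn each token into a singleton itemset with support one and multi-support equal to the size. A member of the null set is then a packing together with an ordering of the entries of each transaction. Every packing has $\prod_t|t|!/\prod_A\rho(A)!$ orderings.

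The capacities are distinct, so lists and bags correspond bijectively. Also $\|\mathcal D\|=O(s^{25})$. This completes the proof of Thm. 1(2).

**Theorem 3** *Under both conventions, model #2 is hard even when all transactions have length five. Moreover, fix $0\le\delta<\delta'\le1$. Unless NP = RP, no polynomial-time randomized algorithm for model #2, or for model #3, has both of the following properties.*

1. *For every null set $\mathcal Z$, on a uniform $\mathcal D\in\mathcal Z$, it reports some pattern with probability at most $\delta$.*
2. *On every $\mathcal D$ in which some pattern of length four has p-value at most $2^{-\|\mathcal D\|^{1/26}}$, it reports some pattern with probability at least $\delta'$.*

Property 1 is the weakest form of FWER control at level $\delta$.

*Proof* For model #2, turn the tokens into pairwise disjoint itemsets, each occurring once, whose cardinalities are the sizes. Turn each bin into a transaction of length five whose item-length is the capacity. Each packing gives $120^{|\mathcal T|}$ datasets, under either convention, and again $\|\mathcal D\|=O(s^{25})$. This proves hardness.

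Now suppose that an algorithm has both properties, for either model. Run it on a uniform dataset $\mathcal D$ among those encoding $\mathcal C_0$. Such a dataset is generated by randomly permuting the tokens of equal size and the entries of each transaction.

If $C$ is unsatisfiable, $\mathcal D$ is uniform on its null set, and the algorithm reports a pattern with probability at most $\delta$.

If $C$ is satisfiable, let $S$ list the four marked tokens of $T^*$ in an order in which they occur in $\mathcal D$. By Lemma 2, any dataset in the null set that contains $S$ has these tokens in bin $T^*$, so it encodes $\mathcal C_0$. Thus, for large $s$,
$$\mathrm p_{\mathcal D}(S)\le2^{-s}\le2^{-\|\mathcal D\|^{1/26}},$$
and the algorithm reports a pattern with probability at least $\delta'$.

Satisfiability is therefore in BPP, which by self-reducibility implies NP = RP. □

#### 4.2.2 Order at least two

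We prove Thm. 1(3). By heredity, $W$ contains $x$, $xy$, and $x_1\cdots x_r$.

Let $V_1,\dots,V_{r+1}$ be disjoint classes of itemsets. A non-negative integer table on $V_1\times\dots\times V_{r+1}$ defines a dataset, in which each entry of the table gives the number of copies of the corresponding transaction. A *margin* of the table is obtained by summing over one coordinate.

In any member of the null set of such a dataset, no transaction repeats an itemset, because supports equal multi-supports. The classes strictly increase along each transaction, because all other pairs have exact support zero. The member thus comes from a table, and the shape $x_1\cdots x_r$ forces the same margins. Conversely, the margins determine the multi-supports and the exact supports of all instances with at most $r$ distinct itemsets.

It is therefore enough to give margins whose tables are all 0–1 and correspond bijectively to exact covers. Each such table gives one bag and $N!$ lists.

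*The case $r=2$.* A *switch* $(a,b;c,d)$, with $a\ne b$ in $V_2$ and $c\ne d$ in $V_3$, consists of a private itemset $P\in V_1$ and two transactions. They are $\langle P,a,c\rangle,\langle P,b,d\rangle$ if the *bit* of the switch is 1, and $\langle P,a,d\rangle,\langle P,b,c\rangle$ if it is 0. The margins involving $P$ allow exactly these two states. Up to an additive constant, the margin on $V_2\times V_3$ is
$$M\doteq\sum_{\text{switches}}\text{bit}\cdot(\mathbf 1_a-\mathbf 1_b)(\mathbf 1_c-\mathbf 1_d)^{\mathsf T}.$$

List each $T\in\mathcal T$ as $i_0,\dots,i_3$, with indices modulo 4. Let
$$V_2\doteq\{0,1,\dots,q\}\cup\{a_{T,j}\},\qquad V_3\doteq\{0',*\}\cup\{c_T\}\cup\{d_{T,j}\}.$$
For each $T$ and $j$, create four switches:

| Bit | Switch |
|---|---|
| $x_{T,j}$ | $(a_{T,j},\,a_{T,j+1};\ c_T,\,d_{T,j})$ |
| $y_{T,j}$ | $(a_{T,j},\,i_j;\ d_{T,j},\,0')$ |
| $y'_{T,j}$ | $(0,\,a_{T,j+1};\ d_{T,j},\,0')$ |
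| $y''_{T,j}$ | $(i_j,\,0;\ d_{T,j},\,*)$ |

The rows and columns of $M$ sum to zero, so we may ignore row $0$ and column $0'$. The remaining entries that are not identically zero are:

- $y-x$, $x-y'$, and $y''-y$ (all with indices $T,j$) in column $d_{T,j}$;
- $x_{T,j}-x_{T,j-1}$ in column $c_T$;
- in row $i$ of column $*$, minus the sum of the bits $y''_{T,j}$ with $i_j=i$.

In the observed dataset, set the sixteen bits of $T$ to 1 if $T\in\mathcal C_0$, and to 0 otherwise. A setting has the same $M$ exactly when the bits of each $T$ agree and the sets with bits 1 form an exact cover.

*The case $r>2$.* Add $r-2$ classes of size two, and write $\zeta\in\{0,1\}^{r-2}$ for the new coordinates. Lift a 0–1 table $X$ on $V_1\times V_2\times V_3$ by setting $Y(\cdot,\zeta)\doteq X$ if $\zeta$ has even weight, and $Y(\cdot,\zeta)\doteq1-X$ otherwise.

Take $X$ to be the observed table above. Any non-negative table $Y'$ with the margins of $Y$ satisfies $Y'(\cdot,\zeta)+Y'(\cdot,\zeta')=1$ whenever $\zeta$ and $\zeta'$ differ in one coordinate. It is therefore the lift of $Y'(\cdot,0)$, which has the margins of $X$. Conversely, the lift of any table with the margins of $X$ has the margins of $Y$. The bijection with exact covers is preserved. □

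## 5 A Phase Transition in Null Model #3

For short transactions, model #3 can be sampled in polynomial time, and one may hope that a chain with slightly larger moves would do so too.

Connectivity is not an obstacle. Draisma et al. (2015, Thm. 1.1) prove that the kernel of a $\mathrm{Sym}(\mathbb N)$-equivariant monomial map is generated by finitely many orbits of binomials, provided that the source variables form finitely many orbits and each target variable has at most one index. This applies to the map that sends a transaction of length six to the monomial recording its supports and multi-supports. By the correspondence between generators and moves (Diaconis and Sturmfels 1998), replacing a bounded number of transactions at a time connects all these null sets. We do not use this fact below. We show that no choice of such moves mixes rapidly.

**Theorem 4** *There is a constant $c>0$ such that the following holds for infinitely many $N$, under both conventions. There are a null set $\mathcal Z$ of model #3, with $N$ transactions of length six and all multi-supports at most nine, a non-empty set $\mathcal L\subset\mathcal Z$ with $\pi(\mathcal L)\le e^{-cN}$, and a pattern $S$ of length two, with these properties. Let $(\mathcal D_t)$ be any $cN$-local chain on $\mathcal Z$, with $\mathcal D_0$ uniform on $\mathcal L$.*

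1. *With probability at least $1-e^{-cN}$, the chain stays in $\mathcal L$ for all $t\le e^{cN}$.*
2. *With probability at least $1-e^{-cN}$, we have $\mathrm p_{\mathcal D_0}(S)\le e^{-cN}$.*
3. *If the chain is reversible, then $\Pr[\sigma_{\mathcal D_t}(S)\ge\sigma_{\mathcal D_0}(S)]\ge\frac12-e^{-cN}$ for every $t\le e^{cN}$.*

By part 1, the mixing time is exponential. By parts 2 and 3, a Monte-Carlo p-value computed from runs of a reversible chain has expectation at least $\frac12-e^{-cN}$, although the true p-value is exponentially small.

### 5.1 The Datasets

Fix a rational $z\in(1,1.04)$, to be chosen later, and take $N$ such that $n\doteq zN/3$ is an integer. There are:

- $N$ transactions of length 6;
- $n$ *core* itemsets, with support 3 and multi-support 9;
- $\Lambda\doteq2N-3n$ *leaf* itemsets, with support 1 and multi-support 3.

A *block* is the set of copies of one itemset in one transaction. Every dataset in $\mathcal Z$ has $2N$ blocks, of average size three. A *defect* is a block of any other size.

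The idea of the proof is as follows. The blocks whose size is not divisible by three form a graph on itemsets and transactions with no vertex of degree one. When there are few defects, this graph consists mostly of long paths. For $z$ below a critical value, each step along a path loses a constant factor in the count of datasets. Branchings gain a little, but only once there are linearly many defects. Just below the critical value, the count first falls and then rises above its initial level.

### 5.2 Counting Datasets by Type

The block sizes of a core itemset form a partition $\lambda$ of 9 into three parts, each at most 6. Those of a transaction form a partition $\mu$ of 6. We classify the partitions by their number of parts not divisible by three.

| | None | Two | Three or more (*branching*) |
|---|---|---|---|
| $\lambda$ | 333 | 234, 135, 126 | 144, 225 |
| $\mu$ | 33, 6 | 24, 15, 123 | 114, 222, 1113, 1122, 11112, 111111 |

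A *type* $v$ lists the number $a_\lambda$ of core itemsets for each $\lambda\ne333$, and the number $b_\mu$ of transactions for each $\mu\ne33$. It must be *balanced*: for each $j\ne3$, both lists give the same number $k_j$ of blocks of size $j$. With
$$a\doteq\sum_{\lambda\ne333}a_\lambda,\qquad b\doteq\sum_{\mu\ne33}b_\mu,\qquad d\doteq\sum_{j\ne3}k_j,$$
we also require $a_{333}\doteq n-a\ge0$ and $b_{33}\doteq N-b\ge0$. Both sides have total size $6N$, so both have $k_3=2N-d$ blocks of size three, counting the leaves. There are $N^{O(1)}$ types. The type $v=0$ has no defects.

For a type $v$, consider the following version of the pairing model (Bollobás 1980).

1. Assign the partitions uniformly to the core itemsets and transactions.
2. Give each itemset and each transaction one labeled stub per part.
3. For each size, match the itemset stubs to the transaction stubs uniformly.
4. If the resulting bipartite multigraph is simple, order each transaction uniformly and output the dataset.

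Let $\mathrm{aut}(\lambda)$ be the product of the factorials of the multiplicities of the parts of $\lambda$. A given simple graph with sizes on its edges arises from $\prod_\lambda\mathrm{aut}(\lambda)^{a_\lambda}\prod_\mu\mathrm{aut}(\mu)^{b_\mu}$ pairings. Hence each list of type $v$ is output with probability $1/T(v)$, where
$$T(v)\doteq720^N\,\frac{n!}{\prod_\lambda a_\lambda!\,\mathrm{aut}(\lambda)^{a_\lambda}}\;\frac{N!}{\prod_\mu b_\mu!\,\mathrm{aut}(\mu)^{b_\mu}}\;\prod_{j=1}^6\frac{k_j!}{j!^{\,k_j}}. \tag{2}$$
These products include $\lambda=333$ and $\mu=33$. We write $\Pr_v$ and $\mathbb E_v$ for this experiment.

We treat both conventions together. For lists, let $\omega(\mathcal D)\doteq1$. For bags, let $\omega(\mathcal D)$ be the number of permutations of the transactions that fix the list $\mathcal D$. For a set $\mathcal P$ of lists that is closed under reordering, put $w(\mathcal P)\doteq\sum_{\mathcal D\in\mathcal P}\omega(\mathcal D)$. In both cases $\pi(\mathcal P)=w(\mathcal P)/w(\mathcal Z)$. Let $\mathcal Z_v$ be the set of lists of type $v$.

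**Lemma 3** *The following bounds hold uniformly over the types.*

1. *For every $\mathcal P$, $\;w(\mathcal P\cap\mathcal Z_v)\le e^{o(N)}\,T(v)\,\Pr_v[\text{a member of }\mathcal P\text{ is output}]^{1/2}$.*
2. *Fix $\eta>0$. If each $k_j$ is zero or at least $\eta N$, then $w(\mathcal Z_v)\ge e^{-o(N)}\,T(v)$.*
3. *$w(\mathcal Z)\ge e^{-o(N)}\max_vT(v)$.*

*Proof* (1) Set $\omega\doteq0$ when there is no output. By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E_v[\omega^2]\le e^{o(N)}$.

A class of identical transactions has at most three members, so $\omega\le6^J$, where $J$ is the number of classes with at least two members. The transactions of such a class contain two distinct itemsets, because all multi-supports are below 12. We thus obtain $J$ edge-disjoint 4-cycles.

Call a size $j$ *rare* if $k_j<N^{0.9}$. At most $6N^{0.9}$ of the cycles use a rare size. Let $J'$ be the number of the others. There are $O(N^4)$ possible 4-cycles on the stubs. Since $k(k-1)\cdots(k-h+1)\ge(k/e)^h$ for $h\le k$, any $i$ edge-disjoint cycles without rare sizes are all present with probability at most $(eN^{-0.9})^{4i}$. So $\mathbb E_v\binom{J'}{i}\le(KN^{0.4})^i/i!$ for a constant $K$, and
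$$\mathbb E_v[\omega^2]\le36^{6N^{0.9}}\sum_{i\ge0}35^i\,\frac{(KN^{0.4})^i}{i!}=e^{o(N)}.$$

(2) There are $O(N^2)$ possible pairs of parallel edges, each present with probability $O((\eta N)^{-2})$. By Markov's inequality, at least half of the pairings have at most $K'$ such pairs, where $K'$ depends only on $\eta$.

Given a parallel edge $(A,t)$, take an edge $(A',t')$ of the same size such that $A'$ is not adjacent to $t$ and $t'$ is not adjacent to $A$. It exists, because degrees are bounded and there are at least $\eta N$ edges of that size. Exchanging the endpoints of the two edges reduces the number of parallel pairs.

Half of the pairings are therefore within $K'$ exchanges of a simple one. Only $N^{O(K')}$ pairings are that close to any given one. So the pairing is simple with probability at least $N^{-O(K')}$, and the claim follows from $\omega\ge1$.

(3) By Gordan's lemma, the balanced non-negative integer vectors are generated by finitely many non-zero vectors $g_1,\dots,g_h$. Some balanced vector uses all the sizes $1,2,4,5,6$ (take $\alpha=\beta=\gamma=1$ in (5) below), so $\sum_ig_i$ does too. Given a type $v=\sum_ic_ig_i$, put
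$$v'\doteq\sum_i\big(\lfloor(1-\eta)c_i\rfloor+\lfloor\eta^2N\rfloor\big)g_i .$$
For small fixed $\eta$, this is a type within distance $O(\eta N)$ of $v$, and part 2 applies to it.

The arguments of the factorials in the three products of (2) sum to $n$, $N$, and $2N$. By Stirling's formula, $\log T(v)$ is a term independent of $v$, plus $N\psi(v/N)+O(\log N)$, with $\psi$ continuous on a compact set. Hence $(\log T(v)-\log T(v'))/N$ is uniformly small when $\eta$ is small and $N$ is large. Letting $\eta\to0$ proves the claim. □

### 5.3 The Two Phases

Every non-trivial partition has a part other than 3, so $a,b\le d$. For $d\le N/10$, (2) gives
$$T(v)/T(0)=U(v)\,e^{O(d^2/N)}, \tag{3}$$
where
$$U(v)\doteq\frac{n^aN^b}{(2N)^d}\prod_{\lambda\ne333}\frac{(6/\mathrm{aut}(\lambda))^{a_\lambda}}{a_\lambda!}\prod_{\mu\ne33}\frac{(2/\mathrm{aut}(\mu))^{b_\mu}}{b_\mu!}\prod_{j\ne3}k_j!\Big(\frac6{j!}\Big)^{k_j}. \tag{4}$$

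We first evaluate $U$ when there are no branching partitions. Balancing the sizes 4, 5, 6, and 1, in this order, shows that such a vector has the form
$$a_{234}=b_{24}=\alpha,\qquad a_{135}=b_{15}=\beta,\qquad a_{126}=b_6=b_{123}=\gamma. \tag{5}$$
Then $(k_1,k_2,k_4,k_5,k_6)=(\beta+\gamma,\ \alpha+\gamma,\ \alpha,\ \beta,\ \gamma)$, and (4) becomes
$$U=\binom{\alpha+\gamma}{\gamma}\binom{\beta+\gamma}{\gamma}\Big(\frac{3z}4\Big)^\alpha\Big(\frac{3z}{10}\Big)^\beta\Big(\frac{3z}{20}\Big)^\gamma .$$
Define
$$z_c\doteq\frac{8-2\sqrt6}3\approx1.0337,\qquad p_1\doteq\frac{3z_c}4,\qquad p_2\doteq\frac{3z_c}{10}.$$
The number $z_c$ solves $9z^2-48z+40=0$, which is equivalent to $(1-p_1)(1-p_2)=3z_c/20$. Therefore
$$U=\Big(\frac z{z_c}\Big)^{\alpha+\beta+\gamma}\left[\binom{\alpha+\gamma}{\gamma}p_1^\alpha(1-p_1)^\gamma\right]\left[\binom{\beta+\gamma}{\gamma}p_2^\beta(1-p_2)^\gamma\right]. \tag{6}$$
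Both brackets are binomial probabilities.

**Lemma 4** *If $z<z_c$, there are $\kappa\in(0,1/10]$ and $c_0>0$ such that $T(v)\le N^{O(1)}e^{-c_0d}\,T(0)$ for every type with $d\le\kappa N$.*

*Proof* Assume $d>0$. Let $P$ be the compact polytope of balanced non-negative real vectors with $d=1$. Stirling's formula in (4) gives
$$\log U(v)=d\,\varphi(v/d)+(d-a-b)\log(d/N)+O(\log(d+1)), \tag{7}$$
where $\varphi$ is continuous on $P$ and does not depend on $N$.

Let $g\doteq d-k_6$ be the number of blocks whose size is not divisible by three. Let $s_1$ and $s_2$ be the numbers of branching itemsets and transactions, and $s\doteq s_1+s_2$. The table in Sect. 5.2 gives
$$g\ge2a+s_1,\qquad g\ge2(b-b_6)+s_2. \tag{8}$$
Since $k_6=b_6$, it follows that $d-a-b\ge s/2$.

On the face $s=0$ of $P$, (5) gives $d-a-b=0$ and $d\le3(\alpha+\beta+\gamma)$. By (6), $U\le(z/z_c)^{d/3}$ there. Apply (7) to large integer multiples of the rational points of this face. By continuity, on the whole face
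$$\varphi\le\tfrac13\log(z/z_c)\doteq-3c_0 .$$
By compactness, there is $\eta>0$ such that $\varphi(v/d)\le-2c_0$ whenever $s\le\eta d$. In this case the second term of (7) is non-positive.

If instead $s>\eta d$ and $d\le\kappa N$, the first two terms of (7) sum to at most $d\,(\max_P\varphi+\frac\eta2\log\kappa)$. This is at most $-2c_0d$ for small $\kappa$.

Finally, for small $\kappa$, the error $O(d^2/N)$ in (3) is at most $c_0d$. □

**Lemma 5** *There are a rational $z\in(1,z_c)$ and $c_1>0$ such that $\max_vT(v)\ge e^{c_1N}\,T(0)$ for all large admissible $N$.*

*Proof* Write $z=(1-\tau)z_c$, with $\tau>0$ small. All implied constants in this proof are independent of $\tau$, and $N$ is large in terms of $\tau$. Let $v$ be the type (5) with
$$\gamma\doteq\lfloor\tau N\rfloor,\qquad\alpha\doteq\Big\lfloor\frac{p_1\gamma}{1-p_1}\Big\rfloor,\qquad\beta\doteq\Big\lfloor\frac{p_2\gamma}{1-p_2}\Big\rfloor .$$
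Each bracket in (6) is a binomial probability within distance one of the mean. So $\log U(v)\ge-O(\tau^2N)$.

Obtain $v'$ from $v$ by adding an integer $h\le\gamma$ to each of
$$a_{144},\quad a_{126},\quad b_{114},\quad b_{24},\quad b_6 .$$
Each unit adds blocks of sizes $1,1,2,4,4,6$ to both sides, so $v'$ is balanced. It is a type when $\tau$ is small. We compare the factors of (4) for $v'$ and $v$.

- The powers of $n$ and $N$, together with the constants, contribute $e^{O(h)}N^{2h+3h-6h}$.
- The factorials $k_j!$ gain $6h$ factors, each $\Theta(\tau N)$.
- The factorials of $a_{126}$, $b_{24}$, and $b_6$, in the denominator, gain $3h$ factors, each $\Theta(\tau N)$.
- The factorials of $a_{144}$ and $b_{114}$, in the denominator, contribute $h!^2\le h^{2h}$.

Hence, for an absolute constant $K>0$,
$$\frac{U(v')}{U(v)}\ge\Big(\frac{K\tau^3N^2}{h^2}\Big)^h .$$
Take $h\doteq\lfloor\frac12\sqrt K\,\tau^{3/2}N\rfloor$, which is at most $\gamma$ for small $\tau$. The ratio is then at least $4^h$. The type $v'$ has $O(\tau N)$ defects, so (3) gives
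$$\log\frac{T(v')}{T(0)}\ge\Omega(\tau^{3/2}N)-O(\tau^2N).$$
The first term dominates for all small enough $\tau$, and we choose such a $\tau$ with $z$ rational. □

### 5.4 Proof of Theorem 4

Take $z$ from Lemma 5, and then $\kappa$ from Lemma 4. Define
$$\mathcal L\doteq\{d\le\kappa N\},\qquad\mathcal B\doteq\{\kappa N/100<d\le\kappa N\}.$$
Lemmas 3 and 4 give $w(\mathcal L)=e^{\pm o(N)}\,T(0)$ and $w(\mathcal B)\le e^{-\Omega(N)}\,T(0)$. Lemmas 3(3) and 5 give $w(\mathcal Z)\ge e^{\Omega(N)}\,T(0)$. Therefore
$$\pi(\mathcal L)\le e^{-\Omega(N)},\qquad\pi(\mathcal B)/\pi(\mathcal L)\le e^{-\Omega(N)}. \tag{9}$$

*Part 1.* A step changes $d$ by at most $6cN$. If $c\le\kappa/12$, the chain cannot leave $\mathcal L$ without first being in $\mathcal B$. The law of $\mathcal D_0$ is pointwise at most $\pi/\pi(\mathcal L)$, and by stationarity so is the law of every $\mathcal D_t$. The probability of being in $\mathcal B$ at some time $t\le e^{cN}$ is thus at most $(e^{cN}+1)\,\pi(\mathcal B)/\pi(\mathcal L)$. By (9), this is at most $e^{-cN}$ for small $c$.

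*Part 2.* Let each core itemset consist of a common item $x$ and a private item, and let each leaf consist of a private item. Take $S\doteq\langle\{x\},\{x\}\rangle$. A transaction contains $S$ unless it consists of two leaf blocks. So $\sigma(S)=N-u$, where $u$ is the number of transactions with two leaves.

The quantity $u$ is defined for every pairing. With $\theta\doteq d/N$ and $u_0\doteq\Lambda^2/(4N)=\Theta(N)$,
$$\mathbb E_v[u]=b_{33}\,\frac{\Lambda(\Lambda-1)}{k_3(k_3-1)}=u_0\,\frac{1-b/N}{(1-\theta/2)^2}+O(1).$$
If $\theta\le\kappa/100$, this is at most $(1+0.02\kappa)\,u_0+O(1)$.

For a lower bound, note that $k_6=a_{126}\le g/2$, so $g\ge2d/3$. By (8),
$$b\le k_6+g/2=d-g/2\le2d/3 .$$
Only core blocks can be defects, so $\theta\le z<1.04$. Consequently
$$(1-2\theta/3)-(1-\theta/2)^2=\theta/3-\theta^2/4\ge0.07\,\theta .$$
If $\theta>\kappa$, we obtain $\mathbb E_v[u]\ge(1+0.07\kappa)\,u_0-O(1)$.

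Exchanging the partners of two stubs changes $u$ by at most two. Expose the matching of the size-three stubs one stub at a time. By Azuma's inequality, for every type, $u$ differs from its mean by more than $0.01\kappa u_0$ with probability $e^{-\Omega(N)}$. Let $u^*\doteq(1+0.04\kappa)\,u_0$. Lemmas 3 and 4 give
$$w\{\theta>\kappa,\ u\le u^*\}\le e^{-\Omega(N)}\max_vT(v)\le e^{-\Omega(N)}\,w(\mathcal Z),$$
$$w\{\theta\le\kappa/100,\ u>u^*\}\le e^{-\Omega(N)}\,T(0)\le e^{-\Omega(N)}\,w(\mathcal L).$$

The second bound and (9) show that $u(\mathcal D_0)\le u^*$ with probability $1-e^{-\Omega(N)}$. In that event, the first bound and (9) give
$$\mathrm p_{\mathcal D_0}(S)\le\pi\{u\le u^*\}\le e^{-\Omega(N)}.$$

*Part 3.* By reversibility, the joint law of $(\mathcal D_0,\mathcal D_t)$ restricted to $\mathcal L\times\mathcal L$ is symmetric. By part 1, it has mass at least $1-e^{-cN}$. At least half of this mass satisfies $\sigma_{\mathcal D_t}(S)\ge\sigma_{\mathcal D_0}(S)$.

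Taking $c$ small enough and $N$ large enough completes the proof. □

## 6 Conclusion

We classified the null models that preserve lengths, multi-supports, and the exact supports of a finite hereditary family of shapes. Unless NP = RP, model #1 is the only one that can be sampled in polynomial time on all datasets, and only the models of order at most one can be for every bounded transaction length. For model #3, exact sampling can be exponentially faster than every local Markov chain. Such chains can still give valid p-values through the construction of Besag and Clifford (1989), but Thm. 4 shows that they can miss an extremely significant pattern.

These are worst-case, asymptotic results. The constant in Thm. 4 is small, and we do not claim that the phase transition occurs in the usual benchmark datasets. Our samplers establish tractability and are not designed for practical use. Three questions remain open:

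- Can the preprocessing time $m^{O(L)}$ be reduced to $f(L)\,m^{O(1)}$?
- Can the bag version of model #3 be sampled in polynomial time for fixed $L$?
- Is six the smallest length at which all local chains fail?

## References

Abuissa M, Lee A, Riondato M (2023) ROhAN: Row-order agnostic null models for statistically-sound knowledge discovery. Data Mining and Knowledge Discovery 37(4):1692–1718

Besag J, Clifford P (1989) Generalized Monte Carlo significance tests. Biometrika 76(4):633–642

Bhamidi S, Bresler G, Sly A (2011) Mixing time of exponential random graphs. The Annals of Applied Probability 21(6):2146–2170

Bollobás B (1980) A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. European Journal of Combinatorics 1(4):311–316

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization 17(3):806–821

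Diaconis P, Sturmfels B (1998) Algebraic algorithms for sampling from conditional distributions. The Annals of Statistics 26(1):363–397

Draisma J, Eggermont R, Krone R, Leykin A (2015) Noetherianity for infinite-dimensional toric varieties. Algebra & Number Theory 9(8):1857–1880

Fu W, Qin Q, Wang G (2026) Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636

Garey MR, Johnson DS (1979) Computers and Intractability. W. H. Freeman

Göbel A, Liu J, Manurangsi P, Pappik M (2024) Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882

Gore VK, Jerrum MR (1999) The Swendsen–Wang process does not always mix rapidly. Journal of Statistical Physics 97:67–86

Hanhijärvi S, Ojala M, Vuokko N, Puolamäki K, Tatti N, Mannila H (2009) Tell me something I don't know: Randomization strategies for iterative data mining. In: KDD '09, pp 379–388

Irving RW, Jerrum MR (1994) Three-dimensional statistical data security problems. SIAM Journal on Computing 23(1):170–184

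Jenkins S, Walzer-Goldfeld S, Riondato M (2022) SPEck: Mining statistically-significant sequential patterns efficiently with exact sampling. Data Mining and Knowledge Discovery 36(4):1575–1599

Jerrum M, Sinclair A, Vigoda E (2004) A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. Journal of the ACM 51(4):671–697

Miller JW, Harrison MT (2013) Exact sampling and counting for fixed-margin matrices. The Annals of Statistics 41(3):1569–1592

Preti G, De Francisci Morales G, Riondato M (2024a) Alice and the Caterpillar: A more descriptive null model for assessing data mining results. Knowledge and Information Systems 66. arXiv:2506.09764

Preti G, De Francisci Morales G, Riondato M (2024b) An impossibility result for Markov chain Monte Carlo sampling from microcanonical bipartite graph ensembles. Physical Review E 109. arXiv:2308.10838

Tonon A, Vandin F (2019) Permutation strategies for mining significant sequential patterns. In: ICDM '19, pp 1330–1335

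Windisch T (2016) Rapid mixing and Markov bases. SIAM Journal on Discrete Mathematics 30(4):2130–2145
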